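\documentclass[10pt]{article}
\usepackage[top=0.9in,bottom=1.1in,left=1.05in,right=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assu}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\rmD}{\mathrm{D}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The exact dimension-free rate for the convergence of\\ empirical measures over a time interval}
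\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study empirical measures in the integral probability metrics of Han, Hu and Long, whose test functions are Lipschitz and have Rademacher complexity of order $n^{-1/2}$. For a McKean--Vlasov system of $n$ particles, these authors bounded the mean square of the largest error over a time interval by $C\log n/n$. Under the same hypotheses we prove the bound $C(\log^* n)^2/n$, where $\log^*$ is the iterated logarithm, and show that one fixed example in $\RR^3$ attains it for every $n$. We then determine the effect of noise. If the diffusion matrix is at least $\lambda I$ and the initial law has a moment of order greater than two, the worst-case rate is exactly $(\log^*\min\{n,1/\lambda\})^2/n$. In particular, nondegenerate noise gives the rate $1/n$ for every admissible test class. This conclusion fails if only second moments are controlled. No constant depends on the dimension. The main tool is an estimate for independent processes in which continuity of the marginals in total variation removes the cost of the supremum over time.
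\end{abstract}

\section{Introduction}

Mean-field models replace the empirical measure $\bar\mu^n_t$ of $n$ interacting particles by a deterministic flow $\mu_t$, and their accuracy is measured by the distance between the two \cite{Sznitman}. In the Wasserstein metric on $\RR^d$, even independent samples typically produce an error of order $n^{-1/d}$ when $d$ is large \cite{Dudley,FG}. To avoid this curse of dimensionality, Han, Hu and Long \cite{HHL} work with the integral probability metric
\[
\rmD_\Phi(\mu,\mu')=\sup_{f\in\Phi}\Bigl|\int f\ud(\mu-\mu')\Bigr|,
\]
where $\Phi$ is uniformly Lipschitz and obeys a Rademacher complexity bound (Assumption~\ref{ass:class}). At a fixed time the mean square error is then $O(1/n)$. For the whole flow, with coefficients that are Lipschitz with respect to $\rmD_\Phi$, they prove in \cite[Theorem~4.3]{HHL} that
\begin{equation}\label{eq:HHL}
\EE\sup_{0\le t\le T}\rmD_\Phi^2(\mu_t,\bar\mu^n_t)\le C\,\frac{\log n}{n}.
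\end{equation}
They remove the logarithm for the unit balls of reproducing kernel Hilbert spaces, the Barron space and flow-induced function spaces, using the structure of each \cite[Appendix~B]{HHL}. To our knowledge, \eqref{eq:HHL} is the best published estimate for a general class.

Other dimension-free results bound the distance between a particle and its independent copy \cite{ST,ZS}, or between the law of a few particles and a product measure \cite{AL}, for smooth or specially structured interactions. The logarithm in \eqref{eq:HHL} has a different origin. It comes from the joint supremum over $t$ and $f$, and it is present in the estimate for independent particles. Kuelbs, Kurtz and Zinn \cite{KKZ} studied such suprema for indicators of half-lines, and found that the central limit theorem can fail uniformly in time. For Lipschitz classes, the closest tools are the chain rules of Maurer \cite{Maurer} and of Chu and Raginsky \cite{CR}. These need a bound on the complexity of the difference quotients of the class, or on its entropy in the uniform norm. Assumption~\ref{ass:class} provides neither in the form required for the rate $1/n$.

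In this paper we find the exact worst-case order of the left side of \eqref{eq:HHL}, in terms of both the number of particles and the strength of the noise. The contributions are the following.
\begin{enumerate}
\item Under the hypotheses of \eqref{eq:HHL}, the optimal rate is $(\log^*n)^2/n$ (Theorem~\ref{thm:MV}\,(a),\,(c)). Thus the rate $1/n$ is false for general classes.
\item With ellipticity constant $\lambda$ and an initial moment of order $p>2$, the optimal rate is
\[
(\log^*\min\{n,1/\lambda\})^2/n,
\]
with constants independent of $n$, $\lambda$ and $d$. The condition $p>2$ is necessary (Theorem~\ref{thm:MV}\,(b)--(d)).
\item For independent processes, we bound the cost of the supremum over time by the modulus of continuity of $t\mapsto\mu_t$ in total variation. A very weak modulus makes this cost bounded (Theorem~\ref{thm:TV}).
\item We construct one test class that satisfies the Rademacher bound at every configuration of points, yet attains the rates above when a sample moves at constant velocity with additive noise of any small size (Theorems~\ref{thm:class} and \ref{thm:lower}).
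\end{enumerate}

\medskip
\noindent\textbf{Notations.}
The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $e_1$ is the first coordinate vector. For a signed measure $\nu$ we write $\nu f=\int f\ud\nu$ and $\|\nu\|_{TV}=|\nu|(\RR^d)$. The symbols $\xi_1,\xi_2,\dots$ denote independent uniform signs, independent of everything else. We set
\[
a_0=1,\qquad a_{j+1}=2^{a_j},\qquad \log^*x=\min\{j\ge1:a_j\ge x\},\qquad h_j=2^{-a_j^2}.
\]
For example, $1\le\log^*x\le5$ for $x\le 2^{65536}$. We use the convention $1/0=\infty$.

\section{Integral Probability Metrics along a Stochastic Process}\label{sec:process}

The test classes are those of \cite[Assumption~2.2]{HHL}.

\begin{assu}[function class]\label{ass:class}
The class $\Phi$ of real functions on $\RR^d$ has the following properties.
\begin{enumerate}
\item[(a)] The only signed measure that annihilates $\Phi$ is zero.
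\item[(b)] Every $f\in\Phi$ satisfies $\Lip(f)\le A_1$ and $|f(0)|\le A_2$.
\item[(c)] For all $n\ge1$ and $x^1,\dots,x^n\in\RR^d$,
\[
\EE\sup_{f\in\Phi}\Bigl|\sum_{i=1}^n\xi_if(x^i)\Bigr|\le A_3\Bigl(\sum_{i=1}^n(1+\|x^i\|^2)\Bigr)^{1/2}.
\]
\end{enumerate}
We write $A=\max\{A_1,A_2,A_3\}$.
\end{assu}

By (b), $\Phi$ has a countable subset that is dense for locally uniform convergence, so the suprema below are measurable. Property (a) is not used in this section. In its proofs we may therefore assume, by monotone convergence and scaling, that \emph{$\Phi$ is finite, $\Phi=-\Phi$ and $A=1$}.

We collect the classical inequalities that will be used.

\begin{lem}\label{lem:tools}
\begin{enumerate}
\item[(a)] Let $V_1,\dots,V_N$ be nonempty subsets of the centered Euclidean ball of radius $r$, and let $\zeta$ be a vector of independent uniform signs or a standard Gaussian vector. With a universal $C$,
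\[
\EE\max_{k\le N}\sup_{v\in V_k}\langle\zeta,v\rangle\le\max_{k\le N}\EE\sup_{v\in V_k}\langle\zeta,v\rangle+Cr\sqrt{\log 2N}.
\]
\item[(b)] Let $P_n$ be the empirical measure of an i.i.d.\ sample $X^1,\dots,X^n$ from $P$, and let $Z=\sup_{u\in\cF}|(P_n-P)u|$ for a countable class with $|u|\le F$. Then
\[
\EE Z\le\frac2n\EE\sup_{u\in\cF}\Bigl|\sum_i\xi_iu(X^i)\Bigr|,\qquad \Var Z\le\frac2nPF^2.
\]
The first inequality also holds with the absolute values removed from both sides.
\item[(c)] If centered Gaussian processes on a finite set satisfy $\EE(G_x-G_y)^2\le\EE(H_x-H_y)^2$ for all $x,y$, then $\EE\max G\le\EE\max H$.
\item[(d)] If $V\subset\RR^n$ is bounded and $\Lip(\psi_i)\le\ell$, then $\EE\sup_{v\in V}\sum_i\xi_i\psi_i(v_i)\le\ell\,\EE\sup_{v\in V}\sum_i\xi_iv_i$.
\end{enumerate}
\end{lem}

\begin{proof}
In claim (a), each supremum is a convex $r$-Lipschitz function of $\zeta$. It exceeds its mean by $y$ with probability at most $e^{-y^2/(8r^2)}$ \cite[Theorems~5.6 and 6.10]{BLM}, and we integrate the union bound. Claim (b) consists of symmetrization \cite[Lemma~26.2]{SB} and the Efron--Stein inequality \cite[Theorem~3.1]{BLM}. Claim (c) is the Sudakov--Fernique inequality \cite[Theorem~7.2.11]{Vershynin}, and claim (d) is the contraction principle \cite[Lemma~26.9]{SB}.
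\end{proof}

\subsection{Convergence Analysis for General Processes}

Let $X$ be a continuous $\RR^d$-valued process on $[0,1]$ with law $P$ and marginals $\mu_t$. For independent copies $X^1,\dots,X^n$, let $P_n=\frac1n\sum_i\delta_{X^i}$ and $\hat\mu^n_t=\frac1n\sum_i\delta_{X^i_t}$. For a path $x$, put
\[
F(x)=1+\sup_t\|x_t\|,\qquad \Delta(x,h)=\sup_{|t-s|\le h}\|x_t-x_s\|,
\]
and let $M_p=(PF^p)^{1/p}$.

\begin{assu}[modulus of continuity]\label{ass:mod}
We have $M_2<\infty$, and there are $Q,\alpha>0$ such that $\|\Delta(X,h)\|_{L^2}\le Qh^\alpha$ for $0<h\le1$.
\end{assu}

Up to a change of $Q$ and $\alpha$, this is the condition of \cite[Appendix~B]{HHL}. The proof of \eqref{eq:HHL} applies concentration and a union bound on a single time grid. Our first estimate applies them to increments, as in \cite{Maurer}, along the rapidly refining grids
\[
\TT_j=h_j\mathbb Z\cap[0,1),\qquad j\ge0.
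\]
Note that $\sqrt{\log(2|\TT_j|^2)}\le2a_j$. Since $a_{j-1}\ge j$, we also have
\begin{equation}\label{eq:sum}
\sum_{j\ge1}2^{j/2}h_{j-1}^\alpha a_j\le\sum_{a\ge1}2^{2a-\alpha a^2}<\infty .
\end{equation}

\begin{prop}\label{prop:general}
Under Assumptions~\ref{ass:class} and \ref{ass:mod}, for every $n\ge1$,
\[
\Bigl\|\sup_{0\le t\le1}\rmD_\Phi(\mu_t,\hat\mu^n_t)\Bigr\|_{L^2}\le C_\alpha A\,\frac{M_2\log^*n+Q}{\sqrt n}.
\]
\end{prop}

\begin{proof}
Put $\TT_\infty=[0,1]$ and
\[
\cR_j=\frac1{\sqrt n}\EE\sup_{t\in\TT_j}\max_{f\in\Phi}\sum_i\xi_if(X^i_t),\qquad \hat M=(P_nF^2)^{1/2}.
\]
Then $\EE\hat M\le M_2$. As $|\TT_0|=2$, Assumption~\ref{ass:class}\,(c) gives $\cR_0\le2M_2$.

For $t\in\TT_j$ let $t'$ be the largest point of $\TT_{j-1}$ not exceeding $t$. Condition on the paths and consider the sets
\[
V_t=\bigl\{n^{-1/2}\bigl(f(X^i_t)-f(X^i_{t'})\bigr)_{i\le n}:f\in\Phi\bigr\}.
\]
Each has expected Rademacher supremum at most $2\hat M$, and each lies in the ball of radius $(\frac1n\sum_i\Delta(X^i,h_{j-1})^2)^{1/2}$. Applying Lemma~\ref{lem:tools}\,(a) and averaging over the paths, we get
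\begin{equation}\label{eq:step}
\cR_j\le\cR_{j-1}+2M_2+CQh_{j-1}^\alpha a_j .
\end{equation}
For $L=\log^*n$ we have $h_L\le2^{-n^2}$, so the Lipschitz bound gives
\begin{equation}\label{eq:last}
\cR_\infty\le\cR_L+\sqrt n\,Qh_L^\alpha\le\cR_L+C_\alpha Q.
\end{equation}
By \eqref{eq:sum}--\eqref{eq:last},
\begin{equation}\label{eq:crude}
\cR_\infty\le2M_2(1+\log^*n)+C_\alpha Q .
\end{equation}
The two inequalities of Lemma~\ref{lem:tools}\,(b) complete the proof.
\end{proof}

\begin{rem}
Theorem~2.11 of \cite{HHL} assumes a bound on $\EE\Delta(X,h)$ only. If $M_p<\infty$ for some $p>2$, that bound implies Assumption~\ref{ass:mod} by interpolation. With second moments alone, it cannot give a uniform rate better than $\sqrt{\log n/n}$. Indeed, let $d=1$, let $\Phi$ contain the identity, and put $N=\lceil n^{1/4}\rceil$. With probability $N^{-2}$ let $X$ interpolate linearly independent uniform values $\pm N$ at the times $k/N$, and otherwise let $X=0$. Then $M_2\le2$ and $\EE\Delta(X,h)\le2h$. The number of nonzero paths is of order $\sqrt n$, and given this number the $N+1$ sums $\sum_iX^i_{k/N}$ are independent. Their expected maximum is of order $N(\sqrt n\log N)^{1/2}$, that is, $\sqrt{n\log n}$.
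\end{rem}

\subsection{Convergence Analysis for Processes with Regular Marginals}

In \eqref{eq:step} the full complexity of $\Phi$ is paid at every refinement. The next theorem reduces this payment to the complexity of $\Phi$ on the part of the marginal that has changed. Define
\[
\omega(h)=\sup_{|t-s|\le h}\int(1+\|x\|^2)\ud|\mu_t-\mu_s|(x).
\]

\begin{thm}\label{thm:TV}
Suppose that Assumptions~\ref{ass:class} and \ref{ass:mod} hold, and that $M_p\le M$ for some $p>2$. There is a constant $C$, depending only on $\alpha,Q,p,M$, such that for every $n\ge1$,
\[
\Bigl\|\sup_{0\le t\le1}\rmD_\Phi(\mu_t,\hat\mu^n_t)\Bigr\|_{L^2}\le\frac{CA}{\sqrt n}\Bigl(1+\sum_{j=0}^{\log^*n}\sqrt{\omega(h_j)}\Bigr).
\]
\end{thm}

\begin{rem}
The series $\sum_j\sqrt{\omega(h_j)}$ converges if $\omega(h)=O(1/\log\cdots\log(1/h))$ with any fixed number of logarithms. The rate is then $n^{-1/2}$.
\end{rem}

\begin{proof}
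We first bound the limiting Gaussian process, and then compare the empirical process with it.

\medskip
\noindent\textbf{Step 1: The Gaussian average for one measure.}
For a finite measure $\rho$ with a second moment, let $G_\rho$ be the centered Gaussian process on $\Phi$ with covariance $\rho(fg)$. We claim that
\begin{equation}\label{eq:width}
\EE\max_{f\in\Phi}G_\rho(f)\le\Bigl(\int(1+\|x\|^2)\ud\rho\Bigr)^{1/2}.
\end{equation}
By homogeneity, let $\rho$ be a probability measure, and let $Y^i$ be i.i.d.\ with law $\rho$. The vector $(N^{-1/2}\sum_{i\le N}\xi_if(Y^i))_{f\in\Phi}$ converges in law to $G_\rho$. Its maximum is nonnegative, and by Assumption~\ref{ass:class}\,(c) has mean at most the right side of \eqref{eq:width}. Fatou's lemma gives the claim.

\medskip
\noindent\textbf{Step 2: The Gaussian average over a grid.}
Let $G(f,t)$ be centered Gaussian with covariance $\EE[f(X_t)g(X_s)]$, and let $\Gamma_j=\EE\max_{\Phi\times\TT_j}G$. By \eqref{eq:width}, $\Gamma_0\le2M_2$. Fix $j\ge1$, keep the notation $t'$ for rounding down from $\TT_j$ to $\TT_{j-1}$, and set
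\[
r^2=2^{j+3}Q^2h_{j-1}^{2\alpha},\qquad \rho_t=|\mu_t-\mu_{t'}|,\qquad d_t(f,g)=\|f-g\|_{L^2(\rho_t)}.
\]
For $(f,t),(g,s)\in\Phi\times\TT_j$ write
\[
\delta=\|f(X_t)-g(X_s)\|_{L^2},\qquad \delta'=\|f(X_{t'})-g(X_{s'})\|_{L^2}.
\]
We always have $\delta\le\delta'+2Qh_{j-1}^\alpha$, hence $\delta^2\le(1+2^{-j})\delta'^2+r^2$. If $s=t$, the inequality $\mu_t\le\mu_{t'}+\rho_t$ also gives $\delta^2\le\delta'^2+d_t(f,g)^2$. Therefore
\begin{equation}\label{eq:incr}
\delta^2\le(1+2^{-j})\delta'^2+
\begin{cases}
r^2,&s\ne t,\\
\min\{r^2,d_t(f,g)^2\},&s=t.
\end{cases}
\end{equation}

We realize the last term by a Gaussian process. The Gaussian kernel is positive semidefinite on every Hilbert space, as in Schoenberg's embedding \cite{Schoenberg}. Hence there are centered Gaussian processes $H_t$ on $\Phi$, for $t\in\TT_j$, independent of each other and of $G$, with
\[
\EE[H_t(f)H_t(g)]=r^2\exp\bigl(-d_t(f,g)^2/r^2\bigr).
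\]
For $s\ne t$ we have $\EE(H_t(f)-H_s(g))^2=2r^2$. Since $\frac12\min\{1,y\}\le1-e^{-y}\le y$ for $y\ge0$,
\begin{equation}\label{eq:H}
\min\{r^2,d_t(f,g)^2\}\le\EE(H_t(f)-H_t(g))^2\le2d_t(f,g)^2 .
\end{equation}
By \eqref{eq:incr}, the increments of $G(f,t)$ are dominated by those of $(1+2^{-j})^{1/2}G(f,t')+H_t(f)$. The upper bound in \eqref{eq:H}, Lemma~\ref{lem:tools}\,(c) and \eqref{eq:width} give $\EE\max_fH_t(f)\le\sqrt{2\omega(h_{j-1})}$ for each $t$. Every $H_t(f)$ has variance $r^2$, so Lemma~\ref{lem:tools}\,(c) and (a) yield
\[
\Gamma_j\le(1+2^{-j})^{1/2}\Gamma_{j-1}+\sqrt{2\omega(h_{j-1})}+CQ\,2^{j/2}h_{j-1}^\alpha a_j .
\]
The product of the factors $1+2^{-j}$ is finite. Using \eqref{eq:sum}, we obtain for all $J$
\begin{equation}\label{eq:Gamma}
\Gamma_J\le C\Bigl(1+\sum_{j=0}^{J-1}\sqrt{\omega(h_j)}\Bigr).
\end{equation}

\medskip
\noindent\textbf{Step 3: Empirical and true distances.}
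Let $L=\log^*n$. If $L\le2$, Proposition~\ref{prop:general} proves the theorem. Otherwise put $J=L-2$, so that $a_J<\log_2n$. Let $\cF_t=\{x\mapsto f(x_t):f\in\Phi\}$, let $\cF=\bigcup_{t\in\TT_J}\cF_t$, and define
\[
S=\max_{u,w\in\cF}(P_n-P)(u-w)^2\ \ge0 .
\]
Split $(u-w)^2$ according to whether $F\le b$ or $F>b$. On the first set it equals $\min\{(u-w)^2,4b^2\}$, which is a $4b$-Lipschitz function of $u-w$, and we apply Lemma~\ref{lem:tools}\,(b) and (d). On the second set it is at most $4F^2$. This gives
\[
\EE S\le16\,b\,\cR_J/\sqrt n+4M^pb^{2-p}.
\]
With $b=n^{1/4}$ and \eqref{eq:crude}, the right side decays as a power of $n$. In particular,
\begin{equation}\label{eq:S}
a_J\sqrt{\EE S}\le C.
\end{equation}

\medskip
\noindent\textbf{Step 4: Return to the empirical process.}
We compare the two distances on a net, an idea that goes back to Gin\'e and Zinn \cite{GZ}. Condition on the paths. Choose a maximal set $\mathcal N\subset\cF$ whose distinct members satisfy $P(u-w)^2>S$. On $\mathcal N$ we have $P_n(u-w)^2\le2P(u-w)^2$. A Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average, so Lemma~\ref{lem:tools}\,(c) gives
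\[
\frac1{\sqrt n}\EE_\xi\max_{w\in\mathcal N}\sum_i\xi_iw(X^i)\le\sqrt\pi\,\Gamma_J .
\]
By maximality, each $u\in\cF$ has some $\bar u\in\mathcal N$ with $P(u-\bar u)^2\le S$, and hence $P_n(u-\bar u)^2\le2S$. Group the vectors $n^{-1/2}((u-\bar u)(X^i))_{i\le n}$ according to a pair $(t,s)\in\TT_J^2$ with $u\in\cF_t$ and $\bar u\in\cF_s$. Each group lies in the ball of radius $\sqrt{2S}$ and has expected Rademacher supremum at most $2\hat M$. By Lemma~\ref{lem:tools}\,(a), the expected supremum over all groups is at most $2\hat M+Ca_J\sqrt S$. Averaging over the paths and using \eqref{eq:S}, we find
\[
\cR_J\le\sqrt\pi\,\Gamma_J+C.
\]
Two applications of \eqref{eq:step}, followed by \eqref{eq:last}, give $\cR_\infty\le\cR_J+C$. The theorem now follows from \eqref{eq:Gamma} and Lemma~\ref{lem:tools}\,(b).
\end{proof}

\section{An Extremal Class of Functions Satisfying Assumption~\ref{ass:class}}\label{sec:class}

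Divide a space into $N\le n$ cells of equal probability, and consider the functions equal to $\pm N^{-1/2}$ on each cell. A suitable choice of signs detects an empirical discrepancy of order $n^{-1/2}$. This is the usual building block of lower bounds for Lipschitz classes. Adding $J$ such blocks at different scales multiplies the discrepancy by $J$, but it does the same to the Rademacher complexity. We keep the complexity bounded by letting the signs at the coarser scales determine the \emph{time} at which the next scale is active.

\subsection{The Construction}

Let $\cU=\{0,4,8,12\}\times\{0,2,\dots,14\}^2$, so that $|\cU|=256$. For $u\in\cU^{\mathbb N}$ and $s\in\{0,1\}^{\mathbb N}$ put
\[
z(u)=\sum_{k\ge1}16^{-k}u_k\in[0,1]^3,\qquad t(s)=2\sum_{k\ge1}16^{-k}s_k\in[0,1],\qquad x(u,s)=z(u)+t(s)e_1 .
\]
The map $(u_k,s_k)\mapsto u_k+2s_ke_1$ is a bijection onto $\{0,2,\dots,14\}^3$. If $(u,s)$ and $(u',s')$ first differ at index $k$, it follows that
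\begin{equation}\label{eq:sep}
\|x(u,s)-x(u',s')\|\ge2\cdot16^{-k}-14\sum_{l>k}16^{-l}\ge16^{-k}.
\end{equation}
Thus each point of the compact set $\cC=\{x(u,s)\}\subset\RR^3$ determines both $u$ and $s$.

Set $k_0=0$ and, for $j\ge1$,
\[
N_j=256^{k_{j-1}},\qquad k_j=k_{j-1}+N_j,\qquad \epsilon_j=16^{-k_{j-1}}=N_j^{-1/2}.
\]
Fix a bijection from $\cU^{k_{j-1}}$ onto $\{k_{j-1}+1,\dots,k_j\}$, and let $\iota_j(u)$ be the image of $(u_1,\dots,u_{k_{j-1}})$. For $\theta\in\{0,1\}^{\mathbb N}$ define on $\cC$
\begin{equation}\label{eq:f}
f_\theta=\sum_{j\ge1}\phi_{j,\theta},\qquad
\phi_{j,\theta}(x(u,s))=\epsilon_j(-1)^{\theta_{\iota_j(u)}}\,\one\{s_k=\theta_k\text{ for all }k\le k_{j-1}\}.
\end{equation}

\begin{thm}\label{thm:class}
The functions $f_\theta$ have extensions to $\RR^3$ with the following properties.
\begin{enumerate}
\item[(a)] $|f_\theta|\le2$ and $\Lip(f_\theta)\le A_*$, where $A_*$ is universal.
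\item[(b)] For all $n$ and all $x^1,\dots,x^n\in\RR^3$, we have $\EE\sup_\theta|\sum_i\xi_if_\theta(x^i)|\le18\sqrt n$.
\end{enumerate}
\end{thm}

\begin{proof}
We first prove both claims on $\cC$. For claim (a), note that $\sum_j\epsilon_j\le16/15$. The function $\phi_{j,\theta}$ depends only on the digits of $(u,s)$ with index at most $k_{j-1}$. At two points that first differ at index $k$, the values of $f_\theta$ therefore differ by at most $2\sum_{l\ge k}16^{-l}$. By \eqref{eq:sep}, $f_\theta$ is $3$-Lipschitz on $\cC$.

For claim (b), let $x^i=x(u^i,s^i)$ and fix $J\ge1$. For $1\le j\le J+1$ and a binary word $v$ of length $k_{j-1}$, let $I_v$ be the set of $i$ such that $s^i$ begins with $v$. Put $n_v=|I_v|$ and
\[
Z_v=\max_{\theta\text{ beginning with }v}\ \sum_i\xi_i\sum_{l=j}^J\phi_{l,\theta}(x^i).
\]
Only indices in $I_v$ contribute. We show by downward induction on $j$ that
\begin{equation}\label{eq:induction}
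\EE Z_v\le b_j\sqrt{n_v},\qquad b_j=4+3\sum_{l\ge j}\epsilon_l\le8.
\end{equation}
For $j=J+1$ we have $Z_v=0$. For $j\le J$, let $w$ range over the extensions of $v$ to length $k_j$. Then $\sum_wn_w=n_v$ and
\[
Z_v=\max_w(Y_w+Z_w),\qquad Y_w=\epsilon_j\sum_{i\in I_v}\xi_i(-1)^{w_{\iota_j(u^i)}}.
\]
The maximum of the first terms is
\[
Y:=\max_wY_w=\epsilon_j\sum_{k_{j-1}<k\le k_j}\Bigl|\sum_{i\in I_v:\,\iota_j(u^i)=k}\xi_i\Bigr|,
\]
and the Cauchy--Schwarz inequality gives $\EE Y\le\epsilon_j\sqrt{N_jn_v}=\sqrt{n_v}$.

Choose $w^*$ with the largest $n_w$. Every other $w$ has $n_w\le n_v/2$. For such $w$, the induction hypothesis and $b_{j+1}\ge4$ give
\[
Y_w+\EE Z_w\le|Y-\EE Y|+\bigl(1+b_{j+1}/\sqrt2\bigr)\sqrt{n_v}\le|Y-\EE Y|+b_{j+1}\sqrt{n_v}.
\]
For the remaining word, $Y_{w^*}+\EE Z_{w^*}\le|Y_{w^*}|+b_{j+1}\sqrt{n_v}$. Consequently
\begin{equation}\label{eq:three}
Z_v\le b_{j+1}\sqrt{n_v}+|Y_{w^*}|+|Y-\EE Y|+\Bigl(\sum_w(Z_w-\EE Z_w)^2\Bigr)^{1/2}.
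\end{equation}
Changing one sign changes $Y$ by at most $2\epsilon_j$. The same holds for $Z_w$, because $\sum_{l>j}\epsilon_l\le\epsilon_j$. The Efron--Stein inequality gives $\Var Y\le\epsilon_j^2n_v$ and $\Var Z_w\le\epsilon_j^2n_w$, while $\EE Y_{w^*}^2=\epsilon_j^2n_v$. Hence each of the last three terms in \eqref{eq:three} has mean at most $\epsilon_j\sqrt{n_v}$. This proves \eqref{eq:induction}.

Write $S_\theta=\sum_i\xi_if_\theta(x^i)$. Taking the empty word and letting $J\to\infty$, we get $\EE\sup_\theta S_\theta\le8\sqrt n$. For any fixed $\theta^0$,
\[
\sup_\theta|S_\theta|\le|S_{\theta^0}|+\sup_\theta S_\theta+\sup_\theta(-S_\theta),
\]
and the right side has mean at most $18\sqrt n$.

It remains to extend the functions. We use Whitney's operator \cite[Chapter~VI, \S2.2, Theorem~3]{Stein}. It extends a function $f$ on a closed set $\cC\subset\RR^3$ by $y\mapsto\int f\ud\pi_y$, where $\pi_y$ is a finitely supported probability measure on $\cC$ that does not depend on $f$. The Lipschitz constant of the extension is at most a universal multiple of $\sup|f|+\Lip(f)$. This gives claim (a) on $\RR^3$. Given $y^1,\dots,y^n\in\RR^3$, draw $x^i$ independently from $\pi_{y^i}$. Jensen's inequality and claim (b) at the points $x^i$ give claim (b) at the points $y^i$.
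\end{proof}

\subsection{The Lower Bound}

For $d\ge3$, regard $f_\theta$ as a function of the first three coordinates of $\RR^d$. Let $\Phi_0$ be the unit ball of the reproducing kernel Hilbert space of $e^{-\|x-y\|^2/2}$. It satisfies Assumption~\ref{ass:class} with universal constants \cite[Theorem~3.1]{HHL}. By Theorem~\ref{thm:class}, so does
\[
\Phi_*=\Phi_0\cup\{f_\theta:\theta\in\{0,1\}^{\mathbb N}\}.
\]
Let $U$ have i.i.d.\ uniform digits in $\cU$, and put $\eta_*=(z(U),0,\dots,0)$.

\begin{thm}\label{thm:lower}
Let $d\ge3$, $\lambda\in[0,1]$ and $X_t=\eta_*+te_1+\sqrt\lambda\,W_t$, where $W$ is a standard Brownian motion in $\RR^d$ independent of $U$. There is a universal $c>0$ such that, for every $n\ge1$,
\[
\EE\sup_{0\le t\le1}\rmD_{\Phi_*}(\mu_t,\hat\mu^n_t)\ge c\,\frac{\log^*\min\{n,1/\lambda\}}{\sqrt n}.
\]
\end{thm}

\begin{proof}
Here $P$ and $P_n$ denote the law and the empirical law of $(U,W)$. Let $J\ge0$ be the largest integer with $2^{k_J}\le\min\{n,1/\lambda\}$. We have $16k_j\le a_{j+2}$ for $j\ge1$. Indeed, $16k_1=a_3$, and $16k_{j+1}\le2^{8k_j+5}\le2^{16k_j}$. Thus $\min\{n,1/\lambda\}<2^{k_{J+1}}\le a_{J+4}$, so
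\begin{equation}\label{eq:J}
J\ge\log^*\min\{n,1/\lambda\}-4 .
\end{equation}

Let $\Theta$ consist of the $2^{k_J}$ sequences that vanish after index $k_J$. We test $f_\theta$ at the time $t(\theta)$. In the absence of noise, all the indicators in \eqref{eq:f} then equal one. Hence
\[
f_\theta(X_{t(\theta)})=g_\theta(U)+r_\theta,\qquad g_\theta(u)=\sum_{j\ge1}\epsilon_j(-1)^{\theta_{\iota_j(u)}},\qquad Pr_\theta^2\le3A_*^2\lambda .
\]
The remainders satisfy
\begin{equation}\label{eq:rem}
\EE\max_{\theta\in\Theta}|(P_n-P)r_\theta|\le\Bigl(\frac1n\sum_{\theta\in\Theta}Pr_\theta^2\Bigr)^{1/2}\le\frac{2A_*}{\sqrt n}.
\end{equation}
The terms of $g_\theta$ with $j=1$ or $j>J$ are constant in $u$, and the signs in the other terms can be chosen freely. Therefore
\begin{equation}\label{eq:main}
\max_{\theta\in\Theta}(P_n-P)g_\theta=\sum_{j=2}^J\epsilon_j\sum_{k_{j-1}<k\le k_j}\Bigl|P_n\{\iota_j(U)=k\}-\frac1{N_j}\Bigr|.
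\end{equation}
If $1/n\le q\le1/2$, a binomial variable with parameters $(n,q)$ has variance $\sigma^2\ge nq/2\ge1/2$ and fourth central moment at most $3\sigma^4+\sigma^2\le5\sigma^4$. H\"older's inequality gives
\begin{equation}\label{eq:bin}
\EE\bigl|\tfrac1n\mathrm{Bin}(n,q)-q\bigr|\ge\frac{\sigma}{\sqrt5\,n}\ge\frac14\sqrt{q/n}.
\end{equation}
For $2\le j\le J$ we have $2\le N_j\le k_J\le n$. Each level in \eqref{eq:main} thus has mean at least $1/(4\sqrt n)$, and
\begin{equation}\label{eq:low}
\sqrt n\,\EE\sup_t\rmD_{\Phi_*}(\mu_t,\hat\mu^n_t)\ge\frac{J-1}4-2A_* .
\end{equation}
The left side is also at least $1/32$. To see this, take $\theta$ with $\theta_1=0$ and with exactly half of $\theta_2,\dots,\theta_{257}$ equal to one. Then $f_\theta(X_0)=1\pm1/16$ with equal probabilities, and $\EE|\sum_i\xi_i|\ge\sqrt{n/3}$. Combining the two lower bounds with \eqref{eq:J} proves the theorem.
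\end{proof}

\begin{rem}
By Lemma~\ref{lem:tools}\,(b), the variance of $\sqrt n\sup_t\rmD_{\Phi_*}(\mu_t,\hat\mu^n_t)$ is bounded. For $\lambda=0$ this variable therefore tends to infinity in probability, although the paths are bounded line segments and the error at each fixed time is $O(n^{-1/2})$.
\end{rem}

\section{Application to McKean--Vlasov Particle Systems}\label{sec:MV}

Let $W$ be an $m$-dimensional Brownian motion, let $\eta$ be an independent random vector in $\RR^d$, and let $(\eta^i,W^i)$ be independent copies of $(\eta,W)$. We compare the particle system
\begin{equation}\label{eq:particles}
\mathrm dX^{n,i}_t=B(t,X^{n,i}_t,\bar\mu^n_t)\ud t+\Sigma(t,X^{n,i}_t,\bar\mu^n_t)\ud W^i_t,\qquad X^{n,i}_0=\eta^i,\qquad \bar\mu^n_t=\frac1n\sum_{i=1}^n\delta_{X^{n,i}_t},
\end{equation}
with its limit
\begin{equation}\label{eq:MV}
\mathrm dX_t=B(t,X_t,\mu_t)\ud t+\Sigma(t,X_t,\mu_t)\ud W_t,\qquad X_0=\eta,\qquad \mu_t=\mathrm{Law}(X_t).
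\end{equation}

\begin{assu}\label{ass:MV}
The coefficients are measurable. For all $t\in[0,T]$, $x,x'\in\RR^d$ and probability measures $\mu,\mu'$ with second moments,
\begin{gather*}
\|B(t,x,\mu)-B(t,x',\mu')\|^2+\|\Sigma(t,x,\mu)-\Sigma(t,x',\mu')\|_F^2\le K^2\bigl(\|x-x'\|^2+\rmD_\Phi^2(\mu,\mu')\bigr),\\
\|B(t,0,\delta_0)\|+\|\Sigma(t,0,\delta_0)\|_F\le K,\qquad \EE\|\eta\|^2\le K^2 .
\end{gather*}
\end{assu}

Assumptions~\ref{ass:class} and \ref{ass:MV} are the hypotheses of \eqref{eq:HHL}. Under them, \eqref{eq:particles} and \eqref{eq:MV} have unique square-integrable solutions, and $\EE\sup_t\|X_t\|^2$ is bounded in terms of $K,T,A$ \cite[Theorem~4.3\,(a),\,(b)]{HHL}. For $\lambda\in[0,1]$ we also consider the condition
\begin{equation}\label{eq:elliptic}
\Sigma\Sigma^{\mathsf T}(t,x,\mu)\ge\lambda I_d\qquad\text{for all }t,x,\mu,
\end{equation}
which is empty when $\lambda=0$. The following estimates connect \eqref{eq:MV} with Section~\ref{sec:process}. They are proved in Appendix~\ref{app}.

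\begin{lem}\label{lem:SDE}
Under Assumptions~\ref{ass:class} and \ref{ass:MV}, the following hold with constants depending only on $K,T,A$, and on $p$ in claim (a).
\begin{enumerate}
\item[(a)] If $p\ge2$ and $\EE\|\eta\|^p\le K^p$, then $\EE\sup_{t\le T}\|X_t\|^p\le C$.
\item[(b)] For $0<h\le1$, we have $\EE\sup_{t\le hT}\|X_t-X_0\|^2\le Ch$ and $\|\Delta(X,hT)\|_{L^2}\le Ch^{1/4}$.
\item[(c)] If \eqref{eq:elliptic} holds with $\lambda>0$, then for $0<s<t\le\min\{2s,T\}$,
\[
\|\mu_t-\mu_s\|_{TV}\le\frac C\lambda\Bigl(\frac{t-s}{s}\Bigr)^{1/8}.
\]
\end{enumerate}
\end{lem}

\begin{thm}\label{thm:MV}
Write $\mathcal E_n=\EE\sup_{0\le t\le T}\rmD_\Phi^2(\mu_t,\bar\mu^n_t)$.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{ass:class} and \ref{ass:MV}, there is $C=C(K,T,A)$ such that for all $n\ge1$,
\[
\mathcal E_n\le C\,\frac{(\log^*n)^2}{n}.
\]
\item[(b)] If moreover \eqref{eq:elliptic} holds and $\EE\|\eta\|^p\le K^p$ for some $p>2$, there is $C=C(K,T,A,p)$ such that for all $n\ge1$,
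\[
\mathcal E_n\le C\,\frac{(\log^*\min\{n,1/\lambda\})^2}{n}.
\]
\item[(c)] Both bounds are optimal. For $d\ge3$ and $0\le\lambda\le1/d$, the data $\Phi=\Phi_*$, $\eta=\eta_*$, $B=e_1$ and $\Sigma=\sqrt\lambda I_d$ satisfy the hypotheses of (b) for every $p$, with $T=1$, $K=2$ and a universal $A$. For these data and all $n\ge1$, with a universal $c>0$,
\[
\mathcal E_n\ge c\,\frac{(\log^*\min\{n,1/\lambda\})^2}{n}.
\]
\item[(d)] Claim (b) is false for $p=2$. Let $d=4$, $T=1$, $B(t,x,\mu)=x_4e_1$ and $\Sigma=I_4$. For every sufficiently large $n$ there are $\Phi$ and $\eta$ satisfying Assumptions~\ref{ass:class} and \ref{ass:MV}, with $K=2$ and a universal $A$, such that $\mathcal E_n\ge c(\log^*n)^2/n$.
\end{enumerate}
\end{thm}

\begin{proof}
We begin with the synchronous coupling \cite{Sznitman,HHL}. Let $X^i$ solve \eqref{eq:MV} with data $(\eta^i,W^i)$, and let $\hat\mu^n_t$ be the empirical measure of these independent copies. By Lemma~\ref{lem:tools}\,(b),
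\begin{equation}\label{eq:fixed}
\sup_{t\le T}\EE\,\rmD_\Phi^2(\mu_t,\hat\mu^n_t)\le C/n .
\end{equation}
Put $\gamma(t)=\frac1n\sum_i\EE\sup_{s\le t}\|X^{n,i}_s-X^i_s\|^2$. The Lipschitz bound on $\Phi$ gives $\EE\sup_{s\le t}\rmD^2_\Phi(\bar\mu^n_s,\hat\mu^n_s)\le A^2\gamma(t)$. By Doob's inequality, Assumption~\ref{ass:MV} and \eqref{eq:fixed}, we have $\gamma(t)\le C\int_0^t(\gamma(s)+1/n)\ud s$. Gronwall's lemma gives $\gamma(T)\le C/n$, and so
\begin{equation}\label{eq:reduce}
\mathcal E_n\le2\,\EE\sup_{t\le T}\rmD_\Phi^2(\mu_t,\hat\mu^n_t)+C/n .
\end{equation}

For claim (a), apply Proposition~\ref{prop:general} to $(X_{Tu})_{0\le u\le1}$. By Lemma~\ref{lem:SDE}, this process satisfies Assumption~\ref{ass:mod} with $\alpha=1/4$.

For claim (b), in view of (a) it suffices to take $\lambda>0$ and prove $\mathcal E_n\le C\ell^2/n$, where $\ell=\log^*(1/\lambda)$. The marginals need not be continuous in total variation at time zero, so we work on dyadic intervals. Let $s_k=2^{-k}T$ for $k\ge1$. By Lemma~\ref{lem:SDE}\,(a) and (b), the processes $(X_{s_k(1+u)})_{0\le u\le1}$ satisfy the hypotheses of Theorem~\ref{thm:TV} with constants independent of $k$. H\"older's inequality and Lemma~\ref{lem:SDE}\,(c) show that their moduli obey
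\[
\omega(h)\le C\min\{1,\lambda^{-1}h^{1/8}\}^{1-2/p}.
\]
Since $1/\lambda\le a_j$ for $j\ge\ell$,
\[
\sum_{j\ge0}\sqrt{\omega(h_j)}\le C\ell+C\sum_{j\ge\ell}\bigl(a_j2^{-a_j^2/8}\bigr)^{1/2-1/p}\le C\ell .
\]
To combine the intervals, set
\[
Z_k=\sup_{s_k\le t\le2s_k}\ \sup_{f\in\Phi}\bigl|(\hat\mu^n_t-\mu_t)f-(\hat\mu^n_0-\mu_0)f\bigr|.
\]
Theorem~\ref{thm:TV} and \eqref{eq:fixed} give $\EE Z_k\le C\ell/\sqrt n$. The functions $x\mapsto f(x_t)-f(x_0)$ in the definition of $Z_k$ have envelope $A\sup_{t\le2s_k}\|x_t-x_0\|$. Lemma~\ref{lem:tools}\,(b) and Lemma~\ref{lem:SDE}\,(b) then give $\Var Z_k\le C2^{-k}/n$. Hence
\[
\Bigl\|\sup_kZ_k\Bigr\|_{L^2}\le\sup_k\EE Z_k+\Bigl(\sum_k\Var Z_k\Bigr)^{1/2}\le\frac{C\ell}{\sqrt n}.
\]
Finally, $\sup_t\rmD_\Phi(\mu_t,\hat\mu^n_t)\le\rmD_\Phi(\mu_0,\hat\mu^n_0)+\sup_kZ_k$, and we conclude by \eqref{eq:fixed} and \eqref{eq:reduce}.

For claim (c), note that $\|\eta_*\|\le2$ and $\|B\|+\|\Sigma\|_F\le2$. The particles are independent, so Theorem~\ref{thm:lower} and Jensen's inequality give the bound.

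For claim (d), we place an enlarged copy of the example on an event of small probability. Let $R=n^{1/4}$. Let $\zeta$ be a Bernoulli variable with mean $R^{-2}$, independent of $(U,W)$, and put $\eta=\zeta R\,(z(U),1)$. Then $\EE\|\eta\|^2\le4$. Define
\[
\tilde f_\theta(x)=\chi(x_4)\,f_\theta\bigl((x_1,x_2,x_3)/R\bigr),\qquad \chi(y)=\min\{(2y-R)_+,R\}.
\]
These functions vanish at the origin and are $(A_*+4)$-Lipschitz. By Lemma~\ref{lem:tools}\,(d), applied to the class $\{\pm f_\theta\}$, and Theorem~\ref{thm:class}\,(b),
\[
\EE\sup_\theta\Bigl|\sum_i\xi_i\tilde f_\theta(x^i)\Bigr|\le18R\,\bigl|\{i:x^i_4>R/2\}\bigr|^{1/2}\le36\Bigl(\sum_i\|x^i\|^2\Bigr)^{1/2}
\]
for every finite family of points. So $\Phi=\Phi_0\cup\{\tilde f_\theta\}$ satisfies Assumption~\ref{ass:class} with universal constants. The particles are independent copies of
\[
X_t=\zeta R\,(z(U)+te_1,1)+V_t,\qquad V_t=W_t+e_1\int_0^t(W_s)_4\ud s .
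\]
Thus $\tilde f_\theta(X_{t(\theta)})=\zeta Rg_\theta(U)+r_\theta$, where
\[
|r_\theta|\le C\|V_{t(\theta)}\|\bigl(\zeta+\one\{\|V_{t(\theta)}\|>R/2\}\bigr),\qquad \EE r_\theta^2\le CR^{-2}.
\]
Let $J$ be the largest integer with $2^{k_J}\le R^2$, and define $\Theta$ as before. As in \eqref{eq:J}, $J\ge\log^*\sqrt n-4\ge\log^*n-5$. As in \eqref{eq:rem}, the remainders contribute at most $C/\sqrt n$.

In $\max_{\theta\in\Theta}(P_n-P)(\zeta Rg_\theta)$, the level $j=1$ is nonnegative, and the levels $j>J$ do not depend on $\theta$ and have mean zero. A level $2\le j\le J$ equals
\[
R\,\epsilon_j\sum_{k_{j-1}<k\le k_j}\Bigl|P_n\{\zeta=1,\ \iota_j(U)=k\}-\frac1{R^2N_j}\Bigr|.
\]
Since $2\le R^2N_j\le n$, its mean is at least $1/(4\sqrt n)$ by \eqref{eq:bin}. Therefore $\sqrt{n\mathcal E_n}\ge(J-1)/4-C$, which proves claim (d).
\end{proof}

\section{Conclusion}

For the dimension-free metrics of \cite{HHL}, the supremum over a time interval multiplies the worst-case root mean square error by a factor of exact order $\log^*n$. With an initial moment of order greater than two and ellipticity constant $\lambda$, the factor becomes $\log^*\min\{n,1/\lambda\}$. Under this moment condition, an unbounded loss can occur only when the marginals are very irregular in total variation.

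Two questions remain. Our extremal class needs three coordinates, and we have not determined the worst-case rate in dimensions one and two. It would also be of interest to verify the condition of Theorem~\ref{thm:TV} for degenerate models, such as kinetic equations, in which the noise reaches some coordinates only through the drift.

\appendix
\section{Proof of Lemma~\ref{lem:SDE}}\label{app}

Put $b(t,x)=B(t,x,\mu_t)$ and $\sigma(t,x)=\Sigma(t,x,\mu_t)$. These coefficients are $K$-Lipschitz in $x$. Since $\rmD_\Phi(\mu_t,\delta_0)\le A\,\EE\|X_t\|\le C$, they satisfy $\|b\|+\|\sigma\|_F\le C(1+\|x\|)$. The Burkholder--Davis--Gundy inequality holds in Hilbert spaces with a constant depending only on the exponent \cite{MR}. Together with Gronwall's lemma it gives, for $q\ge2$ and $0\le s\le s+\delta\le T$,
\begin{equation}\label{eq:cond}
\begin{aligned}
\EE\Bigl[\sup_{t\le T}\|X_t\|^q\Bigm|\eta\Bigr]&\le C_q(1+\|\eta\|)^q,\\
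\EE\Bigl[\sup_{s\le t\le s+\delta}\|X_t-X_s\|^q\Bigm|\eta\Bigr]&\le C_q(1+\|\eta\|)^q\delta^{q/2},
\end{aligned}
\end{equation}
with $C_q$ independent of $d$ and $m$. This proves claim (a) and the first part of claim (b).

For the second part, divide $[0,T]$ into at most $2/h$ consecutive intervals of length $hT$, the last possibly shorter. Then $\Delta(X,hT)$ is at most three times the largest deviation of $X$ from its value at the left endpoint of an interval. Summing \eqref{eq:cond} with $q=4$ over the intervals gives
\[
\EE[\Delta(X,hT)^4\mid\eta]\le C(1+\|\eta\|)^4h.
\]
By the conditional Jensen inequality, $\EE\Delta(X,hT)^2\le Ch^{1/2}\,\EE(1+\|\eta\|)^2$, as required.

For claim (c), we freeze the coefficients over a short time, following Fournier and Printems \cite{FP} and Debussche and Romito \cite{DR}. Time regularity of densities is studied in this setting in \cite{RomitoTime,Romito}. We give the argument in order to track the dependence on $d$ and $\lambda$. Note first that $d\lambda\le\|\Sigma(0,0,\delta_0)\|_F^2\le K^2$.

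Let $N$ be a standard Gaussian vector in $\RR^d$, and put $\mathsf P_r\varphi(x)=\EE\varphi(x+rN)$. Fix a continuous $\varphi$ with $|\varphi|\le1$. Differentiating the Gaussian density gives $\Lip(\mathsf P_r\varphi)\le1/r$. For $0<r\le\sqrt t$ set
\[
\psi=(\mathsf P_r-\mathsf P_{r/2})\varphi,\qquad \varepsilon=r^{4/3}t^{1/3}\le t,\qquad Y=X_{t-\varepsilon}+\int_{t-\varepsilon}^t\sigma(u,X_{t-\varepsilon})\ud W_u .
\]
By \eqref{eq:cond} and It\^o's isometry, $\EE\|X_t-Y\|\le C\varepsilon$. Given the past up to time $t-\varepsilon$, the vector $Y$ is Gaussian with covariance at least $\lambda\varepsilon I_d$. Its law is therefore the convolution of a probability measure with the law of $\sqrt{\lambda\varepsilon}\,N$, and
\[
|\EE\psi(Y)|\le\sup_x\bigl|(\mathsf P_r-\mathsf P_{r/2})\mathsf P_{\sqrt{\lambda\varepsilon}}\,\varphi(x)\bigr|\le\frac{r\sqrt d}{\sqrt{\lambda\varepsilon}}\le\frac{Kr}{\lambda\sqrt\varepsilon}.
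\]
Since $\Lip(\psi)\le3/r$, we obtain
\[
|\mu_t\psi|\le\frac{C\varepsilon}r+\frac{Kr}{\lambda\sqrt\varepsilon}\le\frac C\lambda\Bigl(\frac r{\sqrt t}\Bigr)^{1/3}.
\]
Sum this over $r,r/2,r/4,\dots$. As $\mathsf P_r\varphi\to\varphi$ pointwise when $r\to0$, the result is
\[
|\mu_t(\mathsf P_r\varphi-\varphi)|\le C\lambda^{-1}(r/\sqrt t)^{1/3}.
\]
Using this bound at the times $s$ and $t$, together with $\EE\|X_t-X_s\|\le C\sqrt{t-s}$, we find for $r\le\sqrt s$
\[
|(\mu_t-\mu_s)\varphi|\le\frac{C\sqrt{t-s}}r+\frac C\lambda\Bigl(\frac r{\sqrt s}\Bigr)^{1/3}.
\]
Choosing $r=\sqrt s\,((t-s)/s)^{3/8}$ and taking the supremum over $\varphi$ proves claim (c). \qed

\end{document}
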